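\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[2]{\lVert #1\rVert_{#2}}
\newcommand{\K}{\mathbf K}
\newcommand{\m}{\mathsf m}
\newcommand{\M}{\mathsf M}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{The quasi-variational inequality of impulse control with unbounded data: monotone iteration, non-uniqueness and sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A question going back to Bensoussan and Lions asks whether the increasing iteration for the quasi-variational inequality (QVI) of impulse control converges to the minimal solution. The answer is shown to depend on the domain. It is positive, for every non-negative source term in the dual space, on convex and real-analytic domains among others, and negative on an explicit Lipschitz domain. Furthermore, a positive fixed cost does not force uniqueness: on a cube in $\R^n$, $n\ge3$, the Neumann problem is uniquely solvable for all non-negative $L^p$ data exactly when $p\ge n/2$. As an application, the minimal solution map is shown to be directionally differentiable in $L^2$, for a natural class of directions, without smallness or compactness assumptions. With respect to $L^p$ data, $p<n/2$, both extremal solution maps can be discontinuous.
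\end{abstract}

\section{Introduction}
The theory of quasi-variational inequalities (QVIs) grew out of the impulse control problem of Bensoussan and Lions \cite{BL}. For a non-negative source term this problem has a minimal and a maximal solution, and the natural way to reach them is to freeze the obstacle and iterate. When started from the unconstrained solution, the iterates decrease to the maximal solution \cite[Chapter 4, Lemma 1.2]{BL}. When started from zero they increase, but it has not been known whether they reach the minimal solution. This is recorded as an open question by Alphonse, Hinterm\"uller and Rautenberg \cite[\S3.2]{AHR}, whose sensitivity analysis for QVIs is built on an increasing iteration of the same kind.

If all solutions are bounded, as happens for sources in $L^p$ with $p>n/2$, then the solution is unique by Laetsch \cite{Laetsch} and the iteration converges geometrically by Hanouzet and Joly \cite{HJ}. The question therefore concerns unbounded solutions. The convergence and sensitivity results for general obstacle maps in \cite{AHR,AHRext,AHRW,W} assume complete continuity or a small Lipschitz constant in the energy space, and do not cover the impulse control operator. That operator is covered by Christof and Wachsmuth \cite{CW}, who prove that the maximal solution map is concave, and Hadamard differentiable into Lebesgue spaces for bounded, uniformly positive sources. For stability under bounded perturbations see also \cite{AHRstab}.

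In this paper we answer the question. We also show that the minimal and maximal solutions can differ. To our knowledge, no example of non-uniqueness with a positive fixed cost on a bounded domain was known.

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded Lipschitz domain, let $V=H^1(\Omega)$, and define $A\colon V\to V^*$ by
\[\langle Au,v\rangle=\int_\Omega a\nabla u\cdot\nabla v+(b\cdot\nabla u)v+a_0uv.\]
We assume that the coefficients are bounded and measurable, that $a$ is uniformly elliptic, that $a_0\ge\lambda>0$, and that $A$ is coercive. (The Dirichlet problem reduces to the bounded case, see Remark \ref{rem:dir}.) Points of $\R^n$ are ordered componentwise. Let $k>0$, and let $c_0\colon[0,\infty)^n\to[0,\infty)$ be continuous and subadditive with $c_0(0)=0$. For $v\in L^2_+(\Omega)$ and $x\in\Omega$ put
\[\Phi(v)(x):=k+\essinf_{y\in\Omega,\ y\ge x}\{c_0(y-x)+v(y)\},\qquad \K(v):=\{w\in V:w\le\Phi(v)\text{ a.e.}\}.\]
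A subscript $+$ denotes the cone of non-negative elements. Given $f\in V^*_+$, the problem is to find $u\in V_+$ such that
\begin{equation}\label{QVI}
u\in\K(u):\quad\langle Au-f,u-w\rangle\le0\quad\forall w\in\K(u).\tag{P}
\end{equation}

There are three obstructions to passing to the limit in the iteration.
\begin{itemize}
\item An essential infimum does not commute with increasing limits, since the iterates may stay low on shrinking sets. We show that near the target of an optimal impulse the truncated iterates are supersolutions of a linear equation. The weak Harnack inequality then identifies their limit at that point.
\item Convergence of the obstacles almost everywhere is not enough, since a constraint on shrinking layers can survive in the limit. We compare the obstacles quasi-everywhere on $\overline\Omega$. The geometry of $\Omega$ enters here, and our counterexample shows that it has to.
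\item The maximal solution cannot be used for comparison, as it is in \cite{HJ}, because it may lie strictly above the minimal one.
\end{itemize}

\subsection{Definitions and an assumption on the domain}
Let $S(f,v)$ denote the solution of the variational inequality (VI)
\[y\in\K(v):\quad\langle Ay-f,y-w\rangle\le0\quad\forall w\in\K(v).\]
We write $\m(f)$ and $\M(f)$ for the minimal and maximal solutions of \eqref{QVI}, and $\bar u:=A^{-1}f$. The \emph{increasing iteration} is
\begin{equation}\label{eq:it}
u_0:=0,\qquad u_j:=S(f,u_{j-1}).
\end{equation}
We set $\Omega_r(z):=\Omega\cap B_r(z)$ and $c_*:=\max\{c_0(\xi):|\xi|\le\operatorname{diam}\Omega\}$. Capacity and the term quasi-everywhere (q.e.) refer to $H^1(\R^n)$. Define the set of admissible impulses
\[\mathcal R:=\{(x,y)\in\Omega\times\Omega:x\le y\}\subset\R^{2n}.\]
The following hypothesis is in force only where stated.
\begin{enumerate}[label=(\textbf{D})]
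\item\label{D} For q.e.\ $x\in\overline\Omega$ and every $z\in\overline\Omega$ with $z\ge x$, the set $\mathcal R$ has positive upper Lebesgue density at $(x,z)$.
\end{enumerate}

\subsection{Examples}
Assumption \ref{D} holds in the following cases.
\begin{enumerate}
\item \emph{$\Omega$ is star-shaped with respect to an open ball $B$, for instance convex.} Indeed, if $x\le z$ belong to $\overline\Omega$, then $\mathcal R$ contains $(1-t)(x,z)+t(\mathcal R\cap B^2)$ for all $0<t\le1$.

\item \emph{$\Omega$ is of class $C^1$, with outer normal $\nu$, and $N:=\{x\in\partial\Omega:\nu_1(x)\cdots\nu_n(x)=0\}$ has capacity zero.} Call $\xi$ inward at $x$ if $x\in\Omega$ or $\xi\cdot\nu(x)<0$. Let $x\notin N$ and $z\ge x$, and take $\zeta$ inward at $z$. If $z=x$, put $\xi:=\zeta-\epsilon(1,\dots,1)$ with $\epsilon>0$ small. Otherwise pick $l$ with $z_l>x_l$, put $\xi_i:=\zeta_i-1$ for $i\ne l$, and choose $\xi_l$ so that $\xi$ is inward at $x$. In both cases $(x+t\xi',z+t\zeta')\in\mathcal R$ for all small $t>0$ and all $(\xi',\zeta')$ near $(\xi,\zeta)$.

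\item \emph{$\partial\Omega$ is real-analytic.} No $\nu_l$ vanishes identically on a component of $\partial\Omega$, as one sees at a point where $x_l$ is maximal. Hence $N$ has finite $(n-2)$-dimensional measure, and so has capacity zero \cite[Chapter 5]{AH}.
\end{enumerate}

\subsection{Main results}
The first two theorems answer the question of Bensoussan and Lions.

\begin{theorem}\label{thm:conv}
Let \ref{D} hold. For every $f\in V^*_+$, the iteration \eqref{eq:it} converges to $\m(f)$ strongly in $V$.
\end{theorem}

\begin{theorem}\label{thm:fail}
Let $n\ge3$, $A=-\Delta+I$, $k=1$ and $c_0=0$. There exist a bounded Lipschitz domain $\Omega$ and an $f\in V^*_+$, belonging to $L^p(\Omega)$ for every $p<n/2$, such that the limit of \eqref{eq:it} is not a solution of \eqref{QVI}.
\end{theorem}

The third gives the exact threshold for uniqueness on a cube.

\begin{theorem}\label{thm:uniq}
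Let $n\ge3$, $\Omega=(-1,0)^n$ and $A=-\Delta+I$, with any $k$ and $c_0$ as above.
\begin{enumerate}[label=(\roman*)]
\item For every $p\in[\frac{2n}{n+2},\frac n2)$ there is an $f\in L^p_+(\Omega)$ for which \eqref{QVI} has a family $\{u^\theta\}_{\theta\in[0,1]}$ of distinct solutions.
\item For every $f\in L^{n/2}_+(\Omega)$, the solution of \eqref{QVI} is unique.
\end{enumerate}
In particular, \eqref{QVI} is uniquely solvable for all $f\in L^2_+(\Omega)$ if and only if $n\le4$.
\end{theorem}

The bound $p\ge 2n/(n+2)$ only ensures that $L^p(\Omega)\subset V^*$. In \cite[\S7]{AHR} it is proposed to remove the smallness assumption on $\Phi$, if necessary by differentiating in $L^2$. Our last theorem does this for impulse control, and shows that some restriction on the direction is unavoidable.

\begin{theorem}\label{thm:sens}
Let \ref{D} hold, $f\in V^*_+$ and $u:=\m(f)$.
\begin{enumerate}[label=(\roman*)]
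\item The map $\m$ is increasing and concave on $V^*_+$. If $0\le f_1\le f_2\le\dots$ and $f_j\to f$ in $V^*$, then $\m(f_j)\to\m(f)$ in $V$.
\item Let $d\in V^*$ satisfy $-\kappa f\le d\le\kappa(f+1)$ for some $\kappa>0$. Then there is an $\alpha\in L^2(\Omega)$ with
\[\m(f+td)=u+t\alpha+o(t)\quad\text{in $L^2(\Omega)$ as $t\to0^+$}.\]
If $d\ge0$, the VI iterates $q_0(t):=u$, $q_j(t):=S(f+td,q_{j-1}(t))$ increase to $\m(f+td)$. They satisfy $q_j(t)=u+t\alpha_j+o(t)$ in $L^2(\Omega)$ uniformly in $j$, and $\alpha_j$ increases to $\alpha$.
\item In Theorem \ref{thm:uniq} (i), $f$ can be chosen so that both $\m$ and $\M$ are discontinuous at $f$ as maps $L^p_+(\Omega)\to L^2(\Omega)$. Moreover, for some $d\in L^p_+(\Omega)$, the solutions with source $f+td$, $t>0$, stay a fixed $L^2$ distance away from $u$.
\end{enumerate}
\end{theorem}

\section{Existence and comparison for the QVI}
This section collects classical tools. The map $\Phi$ is increasing and concave. It satisfies $\Phi(0)=k$ and $\Phi(v+\beta)=\Phi(v)+\beta$ for constants $\beta\ge0$. Testing the VI for $y=S(f,v)$ with $y-\varphi$, $\varphi\in V_+$, and with $\max(y,w)$ shows that
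\begin{equation}\label{eq:largest}
S(f,v)\text{ is the largest $w\in\K(v)$ such that $Aw\le f$ in $V^*$.}
\end{equation}
Hence $S$ is increasing and jointly concave on $V^*_+\times L^2_+(\Omega)$, and $0\le S(f,v)\le\bar u$. Testing with zero gives $\norm{S(f,v)}{V}\le C\norm{f}{V^*}$.

We call $w\in V_+$ a \emph{subsolution} if $Aw\le f$ and $w\le\Phi(w)$; in that case $w\le S(f,w)$. The constraint $w\le\Phi(w)$ holds whenever $w$ is \emph{monotone}, meaning that $w(x)\le w(y)$ for $(x,y)\in\mathcal R$. We call $v\in L^2_+(\Omega)$ a \emph{supersolution} if $S(f,v)\le v$. By the Birkhoff--Tartar theorem \cite{Tartar}, if a subsolution $w$ lies below a supersolution $v$, then \eqref{QVI} has a smallest and a largest solution in $[w,v]$. The interval $[0,\bar u]$ yields $\m(f)$ and $\M(f)$.

The iterates \eqref{eq:it} increase and satisfy $u_j\le\min(jk,\m(f))$. Being bounded in $V$, they converge a.e.\ and weakly in $V$.

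The two parts of the next lemma are the arguments of \cite{HJ} and \cite{Laetsch} respectively.

\begin{lemma}\label{lem:comp}
Let $w$ be a subsolution.
\begin{enumerate}[label=(\roman*)]
\item If $w$ is bounded, then $w\le\lim_j u_j\le\m(f)$.
\item If $v$ is a supersolution and $w-v$ is bounded above, then $w\le v$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Choose $\mu\in(0,1)$ with $\mu w\le k$, so that $S(f,0)\ge\mu w$ by \eqref{eq:largest}. If $u_j\ge\theta w$ with $\theta\in[0,1]$, concavity gives $u_{j+1}\ge(\theta+(1-\theta)\mu)w$. Hence $u_j\ge(1-(1-\mu)^j)w$.

(ii) Fix $\theta\in(0,1)$. Put $\beta:=\norm{(\theta w-v)^+}{L^\infty}$ and $\beta':=(\beta-(1-\theta)k)^+$. Then
\[\theta w\le\theta\Phi(w)\le\Phi(\theta w)-(1-\theta)k\le\Phi(v)+\beta',\]
and $A(\theta w-\beta')\le f$. By \eqref{eq:largest}, $\theta w-\beta'\le S(f,v)\le v$. Thus $\beta\le\beta'$, which forces $\beta=0$. Now let $\theta\to1$.
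\end{proof}

\begin{lemma}[Mosco \cite{Mosco}]\label{lem:mosco}
Let $0\le v_j\le v$ and $f_j\to f$ in $V^*$. If $y:=S(f,v)$ is the strong limit of elements $w_j\in\K(v_j)$, then $y_j:=S(f_j,v_j)\to y$ in $V$.
\end{lemma}
\begin{proof}
Test the VI for $y_j$ with $w_j$ and the VI for $y$ with $y_j$. Adding gives
\[\langle A(y_j-y),y_j-y\rangle\le\langle Ay_j-f_j,w_j-y\rangle+\langle f_j-f,y_j-y\rangle\to0.\qedhere\]
\end{proof}

\begin{remark}\label{rem:dir}
If $V$ is replaced by $H^1_0(\Omega)$, every solution is bounded by $k+c_*$. Indeed, a non-negative $v\in H^1_0(\Omega)$ cannot exceed some $\epsilon>0$ a.e.\ on $\{y\in\Omega:y\ge x\}$, $x\in\Omega$. Otherwise the zero extension of $\min(v,\epsilon)$ would be an $H^1$ function taking exactly two values on an open orthant. Lemma \ref{lem:comp} (i), whose proof is unchanged, then applies to $w=\M(f)$. It gives uniqueness and convergence for all $f\in H^{-1}_+(\Omega)$.
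\end{remark}

\section{Properties of the VI iterates and passage to the limit}
For later use we allow the source term to vary. Throughout this section, $0\le f_1\le f_2\le\dots$ converge to $f$ in $V^*$, and
\[u_0:=0,\qquad u_j:=S(f_j,u_{j-1}),\qquad u:=\sup_ju_j\le\m(f).\]
For $x,z\in\overline\Omega$ define
\begin{equation}\label{eq:Psi}
\underline u(z):=\sup_{j,\,r>0}\ \essinf_{\Omega_r(z)}u_j,\qquad
\Psi(x):=k+\min_{z\in\overline\Omega,\ z\ge x}\{c_0(z-x)+\underline u(z)\}.
\end{equation}
The function $\underline u$ is a half-relaxed limit in the sense of Barles and Perthame \cite{BP}. It is lower semicontinuous with values in $[0,\infty]$, so the minimum is attained.

\subsection{Behaviour at optimal targets}
\begin{lemma}\label{lem:lower}
If $x\in\overline\Omega$ and $\ell<\Psi(x)$, there are $r>0$ and $j_0$ such that $\Phi(u_j)\ge\ell$ on $\Omega_r(x)$ for all $j\ge j_0$.
\end{lemma}
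\begin{proof}
Suppose not. Since $\Phi(u_j)$ increases with $j$, there are $x_j\to x$ with $\Phi(u_j)(x_j)<\ell$. Hence there are Lebesgue points $y_j\ge x_j$ of $u_j$ with $k+c_0(y_j-x_j)+u_j(y_j)<\ell$. Along a subsequence, $y_j\to z\ge x$. For fixed $i$ and $r$ we have $u_j(y_j)\ge\essinf_{\Omega_r(z)}u_i$ once $j$ is large. Therefore $k+c_0(z-x)+\underline u(z)\le\ell$, a contradiction.
\end{proof}

We need the weak Harnack inequality in the following form. For each $z\in\overline\Omega$ there is a $C\ge1$ such that, for all small $r$ and all $\beta\ge0$, the following holds. If $y\in V$ is non-negative on $\Omega_{Cr}(z)$ and $\langle Ay,\varphi\rangle\ge-\beta\int_\Omega\varphi$ for all $0\le\varphi\in C_c^\infty(B_{Cr}(z))$, then
\begin{equation}\label{eq:harnack}
\frac1{|\Omega_r(z)|}\int_{\Omega_r(z)}y\le C\Big(\essinf_{\Omega_r(z)}y+\beta r^2\Big).
\end{equation}
For $z\in\Omega$ this is \cite[Theorem 8.18]{GT}. The boundary case reduces to it by bi-Lipschitz flattening and even reflection.

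\begin{proposition}\label{prop:target}
Let $\Psi(x)<\infty$ and let $z$ attain the minimum in \eqref{eq:Psi}. For each $\epsilon>0$, the set $\{y\in\Omega:|u(y)-\underline u(z)|>\epsilon\}$ has density zero at $z$.
\end{proposition}
\begin{proof}
Put $\mu:=\underline u(z)$.

\emph{Step 1.} We adapt the familiar observation that an optimal impulse lands outside the coincidence set (see \cite{BL,CF}). If $z'\in\overline\Omega$ and $z'\ge z$, then minimality and subadditivity give
\[c_0(z-x)+\mu\le c_0(z'-x)+\underline u(z')\le c_0(z-x)+c_0(z'-z)+\underline u(z').\]
Hence $\Psi(z)\ge\mu+k$. Set $\ell:=\mu+k/2$. By Lemma \ref{lem:lower}, there is a ball $B$ centred at $z$ such that $\Phi(u_{j-1})\ge\ell$ on $\Omega\cap B$ for all large $j$.

\emph{Step 2.} For these $j$, let $y_j:=\min(u_j,\ell)$. We claim that $\langle Ay_j,\varphi\rangle\ge0$ for $0\le\varphi\in C_c^\infty(B)$. Let $h_\delta:=\min(1,(\ell-u_j)^+/\delta)$. For small $t>0$ we have $u_j+t\varphi h_\delta\le\max(u_j,\ell)$ on $\Omega\cap B$, so this function belongs to $\K(u_{j-1})$. The VI gives $\langle Au_j,\varphi h_\delta\rangle\ge\langle f_j,\varphi h_\delta\rangle\ge0$. As $a\nabla u_j\cdot\nabla h_\delta\le0$, it follows that
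\[\int_\Omega h_\delta\big(a\nabla u_j\cdot\nabla\varphi+(b\cdot\nabla u_j+a_0u_j)\varphi\big)\ge0.\]
Letting $\delta\to0$ and adding $\int_{\{u_j\ge\ell\}}a_0\ell\varphi\ge0$ proves the claim.

\emph{Step 3.} Fix $\eta>0$. By the definition of $\mu$, we have $y_j-\mu+\eta\ge0$ on a fixed neighbourhood of $z$ for all large $j$. Also $\essinf_{\Omega_r(z)}y_j\le\mu$ for all $j$ and $r$. Apply \eqref{eq:harnack} to $y_j-\mu+\eta$ with $\beta=\mu\norm{a_0}{L^\infty}$, and let $j\to\infty$. For all small $r$ this yields
\[\frac1{|\Omega_r(z)|}\int_{\Omega_r(z)}|\min(u,\ell)-\mu|\le(C+1)\eta+C\beta r^2.\]
As $\eta$ is arbitrary, the left-hand side tends to zero with $r$. Since $\ell>\mu$, the assertion follows.
\end{proof}

\subsection{Convergence of the constraint sets}
Each $w\in V$ extends to $H^1(\R^n)$. The extension has a quasi-continuous representative $\tilde w$ for which q.e.\ point is a Lebesgue point \cite[Chapter 6]{AH}. The role of capacity in the convergence of obstacle problems is well known, see \cite{DM}.

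\begin{proposition}\label{prop:dense}
Let \ref{D} hold. Then the increasing union $\bigcup_j\K(u_j)$ is dense in $\K(u)$.
\end{proposition}
\begin{proof}
Let $w\in\K(u)$. We first show that $\tilde w\le\Psi$ q.e.\ on $\overline\Omega$. By Fubini's theorem,
\begin{equation}\label{eq:pairs}
w(x')\le k+c_0(y-x')+u(y)\quad\text{for a.e.\ }(x',y)\in\mathcal R.
\end{equation}
Let $x\in\overline\Omega$ be a Lebesgue point of $\tilde w$ which has the property in \ref{D} and satisfies $\Psi(x)<\infty$. Let $z$ be a minimiser in \eqref{eq:Psi}. By Proposition \ref{prop:target}, the pairs $(x',y)\in\Omega\times\Omega$ with $|w(x')-\tilde w(x)|>\epsilon$ or $|u(y)-\underline u(z)|>\epsilon$ form a set of density zero at $(x,z)$. By \ref{D}, there are pairs outside this set, arbitrarily close to $(x,z)$, at which \eqref{eq:pairs} holds. Hence $\tilde w(x)\le\Psi(x)+2\epsilon$ for every $\epsilon>0$, as required.

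The functions $w^N:=\min(w,N)-1/N$ converge to $w$ in $V$, so it suffices to approximate one of them. We have $\tilde w^N<\Psi$ q.e. Given $\delta>0$, choose an open set $O$ of capacity less than $\delta$ such that, on the compact set $F:=\overline\Omega\setminus O$, the function $\tilde w^N$ is continuous and strictly less than $\Psi$. By Lemma \ref{lem:lower} and a finite covering of $F$, there is a $j$ with $\tilde w^N\le\Phi(u_j)$ on $F\cap\Omega$.

Take $e\in V_+$ with $e\ge1$ a.e.\ on $O\cap\Omega$ and $\norm{e}{V}^2<\delta$. On $O\cap\Omega$ we have $w^N-Ne\le0\le\Phi(u_j)$. Thus $w^N-Ne\in\K(u_j)$, and this function lies within $N\sqrt\delta$ of $w^N$.
\end{proof}

\subsection{Conclusion}
Under \ref{D}, Proposition \ref{prop:dense} and Lemma \ref{lem:mosco} give $u_j=S(f_j,u_{j-1})\to S(f,u)$ in $V$. Hence $u=S(f,u)$. Since $u\le\m(f)$, we conclude that
\begin{equation}\label{eq:conv}
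u_j\to u=\m(f)\quad\text{in }V.
\end{equation}
The choice $f_j=f$ proves Theorem \ref{thm:conv}.

\section{Failure of the iteration on a Lipschitz domain}
We now prove Theorem \ref{thm:fail}. The domain has infinitely many small tips that just cross the plane $\{x_1=0\}$, and a flat face lying in that plane. The minimal solution is large on all the relevant tips, whereas each iterate is small on part of all but finitely many of them. The resulting constraint on thin layers along the face survives in the limit.

\subsection{The domain}
Define the open convex cones
\begin{align*}
\Gamma&:=\{\xi:\xi_1>0,\ \xi_1/2<\xi_l<2\xi_1\text{ for }l\ge2\},\\
\Gamma'&:=\{\xi:0<\xi_1<-\xi_2,\ |\xi_l|<-\xi_2\text{ for }l\ge3\}.
\end{align*}
For $i\ge3$ let $t_i:=2^{-i}$, $R_i:=4^{-i}$, $r_i:=R_i/(4\sqrt n)$ and $z_i:=(r_i,t_i,-t_i,0,\dots,0)$. With $z_0:=-e_2$, put
\[D:=\bigcup_{i\ge3}(z_i-\Gamma),\qquad D':=z_0+\Gamma',\qquad\Omega:=(-20,20)^n\cap\big(D\cup D'\cup\{x_2<-2\}\big).\]
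Since $|\xi|\le2\sqrt n\,\xi_1$ on $\Gamma$,
\begin{equation}\label{eq:tip}
y\in z_i-\overline\Gamma,\quad y_1\ge0\quad\Longrightarrow\quad|y-z_i|\le R_i/2.
\end{equation}
As $\overline{D'}\subset\{x_1\ge0,\ x_2\le-1\}$, the closures of $D$ and $D'$ are disjoint. Their parts in $\{x_2\ge-2\}$ are compact subsets of $(-20,20)^n$. Each of the sets $D\cup\{x_2<-2\}$ and $D'\cup\{x_2<-2\}$ is mapped into itself by translations from an open convex cone, and is therefore a Lipschitz subgraph in rotated coordinates. Consequently $\Omega$ is a bounded, connected Lipschitz domain.

Let $x\in\Omega_{R_i}(z_i)$ with $i\ge3$, and let $y\in\Omega$ with $y\ge x$. Then $y_2>0$, so $y\in z_l-\Gamma$ for some $l$. The second and third components of $z_l\ge x$ give $|t_l-t_i|<R_i$, whence $l=i$ and $x\le y\le z_i$. Thus $\Omega$ coincides with the cone $z_i-\Gamma$ inside $B_{R_i}(z_i)$. Moreover, a non-increasing function of $|x-z_i|$ that vanishes outside this ball is monotone on $\Omega$.

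\subsection{The source term}
With $\tau:=|x-z_i|/R_i$, define
\[w_i:=\begin{cases}(\tau^{2-n}-1)^+&\text{if }\tau\ge1/i,\\ i^{n-2}\big(\frac n2-\frac{n-2}2i^2\tau^2\big)-1&\text{if }\tau<1/i,\end{cases}\qquad g_i:=n(n-2)i^nR_i^{-2}\mathbf 1_{\{\tau<1/i\}}.\]
The function $w_i$ is bounded and monotone. Its normal derivative vanishes on the sides of the cone, it is $C^1$ across $\tau=1/i$, and its kink at $\tau=1$ is convex. Hence $Aw_i\le f_i:=g_i+w_i$. Moreover $w_i\ge1$ for $\tau\le1/2$, and $w_i\ge i^{n-2}-1$ for $\tau<1/i$.

Let $\chi$ be smooth with $0\le\chi\le1$, $\chi=1$ on $[0,1/2]$ and $\chi=0$ on $[1,\infty)$. For small $\eta>0$, set
\[\varphi_1:=\chi\Big(\frac{|x-z_0|}{2\sqrt n\,\eta}\Big),\qquad\varphi_2:=2\chi\Big(\frac{|x-z_0|}\eta\Big).\]
Near $z_0$ the domain is a cone with vertex $z_0$. Hence $A\varphi_1,A\varphi_2\le f_0:=C_0\eta^{-2}\mathbf 1_{B_{2\sqrt n\eta}(z_0)}$, with $C_0$ independent of $\eta$. Finally, let
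\[\mathcal I:=\{i\ge3:t_i<\eta\},\qquad f:=f_0+\sum_{i\in \mathcal I}f_i.\]
Since $\norm{f_i}{L^p}\le Ci^nR_i^{n/p-2}$, we have $f\in L^p(\Omega)$ for all $p<n/2$. In particular $f\in V^*_+$.

\subsection{Proof of Theorem \ref{thm:fail}}
\emph{Step 1: the minimal solution.} The functions $\varphi_1$ and $w_i$, $i\in \mathcal I$, are bounded subsolutions, so they lie below $\m(f)$ by Lemma \ref{lem:comp}. Let $x\in\Omega_\eta(z_0)$ and $y\in\Omega$ with $y\ge x$. Then $y_1>0$, $y_2>-1-\eta$ and $y_3>-\eta$. If $y\in D'$, then $|y-z_0|\le\sqrt n\,\eta$ and $\varphi_1(y)=1$. Otherwise $y\in z_i-\Gamma$ with $i\in \mathcal I$, and $w_i(y)\ge1$ by \eqref{eq:tip}. Therefore $\Phi(\m(f))\ge\varphi_2$, and \eqref{eq:largest} gives
\begin{equation}\label{eq:two}
\m(f)\ge2\quad\text{on }\Omega_{\eta/2}(z_0).
\end{equation}

\emph{Step 2: the iterates on the tips.} For $i\in \mathcal I$ we claim that
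\begin{equation}\label{eq:trunc}
u_j\le v:=A^{-1}(f-g_i)+\frac j{i^{n-2}-1}A^{-1}f_i.
\end{equation}
Indeed $A(u_j-v)\le g_i$. Since $A^{-1}f_i\ge w_i$, we have $v\ge j\ge u_j$ wherever $g_i\ne0$. Testing with $(u_j-v)^+$ proves the claim.

The Gaussian upper bound for the Neumann heat kernel on a bounded Lipschitz domain \cite[Theorem 3.2.9]{Davies} gives
\[A^{-1}g(x)\le C\int_\Omega|x-y|^{2-n}g(y)\,\mathrm dy\qquad\text{for }g\ge0.\]
We use this on $P_i:=\{x\in z_i-\Gamma:r_i/4<x_1<r_i/2\}$. For $l\ge3$ with $l\ne i$, we have $\int f_l\le CR_l^{n-2}$, and the support of $f_l$ is at distance at least $t_l/4$ from $P_i$. Also $|x-z_i|\ge r_i/2$ on $P_i$. Hence, on $P_i$ and for large $i$,
\[A^{-1}(f-f_i)\le C\eta^{n-2}+C\sum_{l\in \mathcal I}t_l^{n-2}\le C\eta^{n-2},\qquad A^{-1}w_i\le Ci^{n-2}R_i^2,\qquad A^{-1}g_i\le C,\]
with constants independent of $i$ and $\eta$. Fix $\eta$ so that the first bound is at most $1/4$. By \eqref{eq:trunc}, for each $j$ we then have $u_j\le1/2$ on $P_i$ for all sufficiently large $i$.

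\emph{Step 3: the boundary layer.} Choose a ball $B$ centred on the face $\{x_1=0\}$ of $D'$ such that
\[\Omega\cap B=B\cap\{x_1>0\},\qquad\overline B\subset B_{\eta/2}(z_0)\cap\{x:x_l<0\text{ for all }l\ge2\}.\]
The sets $P_i$ converge to the origin. Thus, for large $i$, every $y\in P_i$ satisfies $y\ge x$ for all $x\in B$ with $0<x_1<r_i/4$. By Step 2, $u_{j+1}\le\Phi(u_j)\le3/2$ on such a layer. The trace of every iterate on $B\cap\{x_1=0\}$ is therefore at most $3/2$, and so is the trace of the weak limit. By \eqref{eq:two} the limit differs from $\m(f)$. As it lies below $\m(f)$, it is not a solution.\qed

\section{Non-uniqueness and uniqueness on the cube}
In this section $n\ge3$, $\Omega=(-1,0)^n$ and $A=-\Delta+I$.

\subsection{A continuum of solutions}\label{sec:cont}
Write $\rho:=|(x_1,x_2)|$ and $s:=|(x_3,\dots,x_n)|$. The example rests on the fact that $\log(1/\rho)$ is harmonic and is unchanged by impulses in the last $n-2$ coordinates. We place a large source in a cusp around the edge $\{\rho=0\}$, from which such impulses offer an escape.

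Given $p$, choose $\gamma\in(0,1)$ with $2p-2<\gamma(n-2)$. For a constant $R\ge e\sqrt n$ to be fixed in Step 2, define
\[L:=\log\frac R\rho,\qquad\Lambda:=\log\frac Rs,\qquad\sigma:=R\Big(\frac sR\Big)^{1/\gamma}\le s,\]
and let $E:=\{x\in\Omega:\rho\le\sigma\}=\{x\in\Omega:\Lambda\le\gamma L\}$. The edge $\{\rho=0\}$ has capacity zero. Inequalities in $V^*$ may therefore be checked on smooth test functions that vanish near it.

\emph{Step 1: subsolutions.} Put
\[U:=L\ \text{ on }\Omega\setminus E,\qquad U:=\log\frac R\sigma+\frac12\Big(1-\frac{\rho^2}{\sigma^2}\Big)\ \text{ on }E.\]
Then $0\le U\le L$, and $U$ is locally $C^{1,1}$ on $\overline\Omega\setminus\{0\}$. It is non-increasing in $\rho$ and in $s$, hence monotone. Its outer normal derivative is zero on the faces $\{x_l=0\}$, and is bounded and non-positive on the faces $\{x_l=-1\}$. Since $|\nabla\sigma|\le C$ and $|\Delta\sigma|\le C/\sigma$,
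\[|\nabla U|^2+|\Delta U|\le C\max(\rho,\sigma)^{-2},\qquad\Delta U=0\ \text{ on }\Omega\setminus E.\]
By the choice of $\gamma$,
\[\int_\Omega\max(\rho,\sigma)^{-2p}\le C\int_0^{\sqrt n}s^{(2-2p)/\gamma}s^{n-3}\,\mathrm ds<\infty.\]
Thus $U\in V$, $|\nabla U|^2\in L^p(\Omega)$ and
\begin{equation}\label{eq:f}
f:=U+(-\Delta U)^+\in L^p_+(\Omega).
\end{equation}
We have $AU\le f$, so $\theta U$ is a subsolution for each $\theta\in[0,1]$. Note that $f=L$ on $\Omega\setminus E$.

\emph{Step 2: a slowly growing barrier.} Fix $\gamma'\in(\gamma,1)$ and a smooth $\chi\colon\R\to[0,1]$ with $\chi=1$ on $(-\infty,\gamma]$ and $\chi=0$ on $[\gamma',\infty)$. Let
\[W_0:=F(L,\Lambda):=L^{1/4}\big(1+\delta\chi(\Lambda/L)\big).\]
This function is smooth on $\overline\Omega\setminus\{\rho=0\}$, and
\[\Delta W_0=\frac{F_{LL}}{\rho^2}+\frac{F_{\Lambda\Lambda}-(n-4)F_\Lambda}{s^2}.\]
We have $F_{LL}\le(-\frac3{16}+C\delta)L^{-7/4}$ with $C$ depending only on $\chi$. Fix $\delta>0$ so that $F_{LL}\le-\frac18L^{-7/4}$. The derivatives $F_\Lambda$ and $F_{\Lambda\Lambda}$ are bounded by $CL^{-3/4}$. They vanish unless $\Lambda\le\gamma'L$, in which case $\rho/s\le e^{-(1-\gamma')L}$. Hence
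\[-\Delta W_0\ge\rho^{-2}L^{-7/4}\Big(\frac18-CLe^{-2(1-\gamma')L}\Big)\]
with $C$ independent of $R$. As $L\ge\log(R/\sqrt2)$, we can fix $R$ so that the bracket is at least $1/16$. Since $\rho^{-2}=R^{-2}e^{2L}$, it follows that $-\Delta W_0\ge cL$ for some $c>0$.

Furthermore $|\nabla W_0|\le CL^{-3/4}/\rho$, which is square integrable, so $W_0\in V$. The normal derivative of $W_0$ is zero on the faces $\{x_l=0\}$ and bounded on the others. Put
\[W:=K_1W_0+K_2(|x|^2+2n),\qquad K_1:=\max\{1/c,(k+c_*)/\delta\},\]
with $K_2>0$ so large that $\partial_\nu(U+W)\ge0$. Then $0\le W\le CL^{1/4}$, and for $\theta\in[0,1]$,
\begin{equation}\label{eq:g}
A(\theta U+W)\ge g:=\theta(U-\Delta U)+L\ \text{ in }V^*,\qquad g\ge f\ \text{ on }\Omega\setminus E.
\end{equation}

\emph{Step 3: supersolutions.} Let $v:=\theta L+W\in L^2_+(\Omega)$. For $x\in E$, the function $v$ is continuous at $\hat x:=(x_1,x_2,0,\dots,0)$, and
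\[v(x)-v(\hat x)\ge K_1\delta L^{1/4}\ge k+c_*.\]
Hence $\Phi(v)\le v$ on $E$. Let $y:=S(f,v)$ and $\zeta:=(y-v)^+\in H^1_{\mathrm{loc}}(\Omega)$. Then $\zeta$ and $\nabla\zeta$ vanish a.e.\ on $E$, while $\zeta=(y-\theta U-W)^+$ on $\Omega\setminus E$. Thus $\zeta\in V$, and by \eqref{eq:g},
\[\norm{\zeta}{V}^2=\langle A(y-\theta U-W),\zeta\rangle\le\int_{\Omega\setminus E}(f-g)\zeta\le0.\]
So $v$ is a supersolution, and there is a solution $u^\theta$ with $\theta U\le u^\theta\le\theta L+W$. In particular,
\[0\le u^\theta-\theta L\le CL^{1/4}\quad\text{on }\Omega\setminus E.\]
Since $L$ is essentially unbounded on $\Omega\setminus E$, the $u^\theta$ are distinct. This proves Theorem \ref{thm:uniq} (i).

\subsection{Uniqueness at the critical exponent}
Let $f\in L^{n/2}_+(\Omega)$. By Lemma \ref{lem:comp} (ii), it suffices to show that $\M(f)\le\m(f)+C$. The Green function of $A$ is obtained by reflections and satisfies
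\[0\le G(x,y)\le C|x-y|^{2-n},\qquad|\nabla_xG(x,y)|\le C|x-y|^{1-n}.\]
Write $Gg(x):=\int_\Omega G(x,y)g(y)\,\mathrm dy$. For $j\ge0$ let $r_j:=2^{-j}\sqrt n$ and $Z_j:=\{x\in\Omega:r_{j+1}\le|x|<r_j\}$. In this subsection, $g_j:=g\mathbf 1_{Z_j}$ for any function $g$.

With $\epsilon_j:=\norm{f_j}{L^{n/2}}$, we have $\sum_j\epsilon_j^{n/2}<\infty$ and $\int f_j\le Cr_j^{n-2}\epsilon_j$. If $0\le g\le f$ and $x\in Z_i$, the kernel bounds give $Gg_j(0)\le C\epsilon_j$ and
\[|Gg_j(x)-Gg_j(0)|\le C2^{j-i}\epsilon_j\quad(j\le i-2),\qquad Gg_j(x)\le C2^{i-j}\epsilon_j\quad(j\ge i+2).\]
Summing over $j$, we obtain
\begin{equation}\label{eq:dyadic}
\Big|Gg(x)-\sum_{j\le i}Gg_j(0)\Big|\le C_1\sup_{j:\,g_j\ne0}\epsilon_j+\sum_{|j-i|\le1}Gg_j(x).
\end{equation}

\emph{Step 1: a lower bound for $\m(f)$.} Choose $J$ with $C_1\sup_{j\ge J}\epsilon_j\le k/8$. For $N\ge J$, let
\[g:=\sum_{j=J}^Nf_j\mathbf 1_{\{Gf_j\le k/8\}}.\]
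We have $Gg_j\le k/8$ wherever $g_j\ne0$. Testing the equation for $Gg_j$ with $(Gg_j-k/8)^+$ shows that this bound holds a.e.\ in $\Omega$. By \eqref{eq:dyadic}, $Gg$ lies within $k/2$ of the bounded monotone function that equals $\sum_{j\le i}Gg_j(0)$ on $Z_i$. Hence $Gg\le\Phi(Gg)$. So $Gg$ is a bounded subsolution, and $Gg\le\m(f)$.

Young's convolution inequality gives $\norm{Gf_j}{L^{n/2}(Z_j)}\le Cr_j^2\epsilon_j$. Therefore, by H\"older's inequality,
\[Gf_j(0)-Gg_j(0)\le Cr_j^{2-n}\int f_j\Big(\frac{8Gf_j}k\Big)^{n/2-1}\le C\epsilon_j^{n/2}\qquad(J\le j\le N).\]
These errors are summable. Letting $N\to\infty$, we find that
\begin{equation}\label{eq:mlow}
\m(f)\ge\sum_{j\le i}Gf_j(0)-C\quad\text{on }Z_i,
\end{equation}
with $C$ independent of $i$.

\emph{Step 2: an upper bound for $\M(f)$.} By Fubini's theorem, for a.e.\ $x\in Z_i$ the point $tx$ is a Lebesgue point of $Gf$ for a.e.\ $t\in(1/2,1)$. It is also an interior point of $\{y\in\Omega:y\ge x\}$, and it lies in $Z_i\cup Z_{i+1}$. By \eqref{eq:dyadic},
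\begin{equation}\label{eq:Mup}
\M(f)(x)\le\Phi(\bar u)(x)\le k+c_*+Gf(tx)\le C+\sum_{j\le i}Gf_j(0)+\sum_{|j-i|\le2}Gf_j(tx).
\end{equation}
Fix $\beta\in(1-2/n,1)$. Let $t_yx$ be the projection of $y$ onto the line $\R x$, and let $h(y)$ be the distance from $y$ to that line. Then $|tx-y|^{2-n}\le(|t-t_y||x|)^{-\beta}h(y)^{2-n+\beta}$, so
\[\int_{1/2}^1G(tx,y)\,\mathrm dt\le Cr_i^{-\beta}h(y)^{2-n+\beta}.\]
Since $(n-2-\beta)\frac n{n-2}<n-1$, the right-hand side belongs to $L^{n/(n-2)}(B_{4r_i}(0))$. By scaling, its norm there is independent of $i$ and $x$. Hence $\int_{1/2}^1Gf_j(tx)\,\mathrm dt\le C\epsilon_j$ for $|j-i|\le2$. Averaging \eqref{eq:Mup} over $t$ and using \eqref{eq:mlow} gives $\M(f)\le\m(f)+C$. This completes the proof of Theorem \ref{thm:uniq}.

\section{Application to sensitivity analysis}
We prove Theorem \ref{thm:sens}. The scheme in part (ii) is that of \cite{AHR}. The use of concavity to obtain monotone difference quotients follows \cite{CW}, where the maximal solution is treated. Theorem \ref{thm:conv} makes this idea available for the minimal solution.

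\emph{(i)} By induction, each iterate \eqref{eq:it} is an increasing and concave function of $f$. By Theorem \ref{thm:conv}, so is $\m$. For $f_j$ as in the statement, the iterates of Section 3 satisfy $u_{j-1}\le\m(f_j)\le\m(f)$. By \eqref{eq:conv} and Proposition \ref{prop:dense}, Lemma \ref{lem:mosco} applies with $v_j=\m(f_j)$ and $v=\m(f)$. It gives $\m(f_j)\to\m(f)$ in $V$.

\emph{(ii)} For $\mu\ge1$ and $\beta\ge0$ we have $\Phi(\mu v+\beta)\le\mu\Phi(v)+\beta$. Together with $a_0\ge\lambda$ and \eqref{eq:largest}, this gives
\[S(\mu f+\lambda\beta,\mu v+\beta)\le\mu S(f,v)+\beta.\]
Iterating, we obtain $\m(\mu f+\lambda\beta)\le\mu u+\beta$. Hence, for $0<t\le1/\kappa$,
\[\delta(t):=\frac{\m(f+td)-u}t\le\kappa\Big(u+\frac1\lambda\Big).\]
By concavity, $\delta(t)$ increases as $t$ decreases. It therefore converges in $L^2(\Omega)$ to some $\alpha$.

Now let $d\ge0$. Then $q_j(t)$ increases with $j$. It lies between $\m(f+td)$ and the $j$th iterate \eqref{eq:it} for the source $f+td$, so it converges to $\m(f+td)$. Moreover $q_j$ is concave in $t$ and $q_j(0)=u$. Thus $\delta_j(t):=(q_j(t)-u)/t$ increases both as $j\to\infty$ and as $t\to0^+$, and the two limits commute. With $\alpha_j:=\lim_{t\to0^+}\delta_j(t)$, this says that $\alpha_j$ increases to $\alpha$. Uniformity in $j$ follows from
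\[0\le\alpha_j-\delta_j(t)\le\alpha-\delta_J(t)\qquad\text{for }j\ge J.\]

\emph{(iii)} Let $f$ and $U$ be as in \eqref{eq:f}. Solutions with bounded sources are bounded, and hence unique by Lemma \ref{lem:comp}. So (i) gives $\M(\min(f,j))\to\m(f)\ne\M(f)$, and $\M$ is discontinuous at $f$.

Next take $d:=|\nabla U|^2\in L^p_+(\Omega)$. The functions $U_N:=N(1-e^{-U/N})$ are bounded and monotone. They satisfy $U_N\le U$, $\partial_\nu U_N\le0$ and
\[-\Delta U_N\le(-\Delta U)^++\frac{|\nabla U|^2}N.\]
For $N\ge1/t$ they are therefore bounded subsolutions for the source $f+td$. By Lemma \ref{lem:comp} (i), $\m(f+td)\ge U$ for every $t>0$. On the other hand $u\le W$. Every solution with source $f+td$ thus has distance at least $\norm{(U-W)^+}{L^2}>0$ from $u$.\qed

\begin{remark}[Penalisation]
For the source \eqref{eq:f}, penalisation cannot recover the minimal solution. Let $v\in V_+$ solve $Av+\epsilon^{-1}(v-\Phi(v))^+=f$. Testing with $(S(f,v)-v)^+$ shows that $v$ is a supersolution. Also $(A+\epsilon^{-1})(U-v)\le\epsilon^{-1}U$, and $U\in L^q(\Omega)$ for all finite $q$, so $U-v$ is bounded above. Lemma \ref{lem:comp} (ii) gives $v\ge U$ for every $\epsilon>0$. Convergence of the minimal penalised solutions is posed as an open problem in \cite[Remark 2.10]{AHRW} for obstacle maps with values in $V$. Its analogue for the impulse control operator is thus false.
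\end{remark}

\section{Further work}
Theorem \ref{thm:fail} provides $L^2$ data only for $n\ge5$, and its domain has corners. We do not know whether the iteration can fail at $p=n/2$, or on a smooth domain that violates \ref{D}. The example of \S\ref{sec:cont} uses a corner of the cube, and uniqueness on a ball for all $f\in V^*_+$ remains open. Finally, the derivative in Theorem \ref{thm:sens} is obtained in $L^2(\Omega)$. We have not shown that it belongs to $V$ or that it solves a linearised QVI there.

\end{document}
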